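# TWO-SIDED BACKWARD ERROR BOUNDS FOR EQUALITY CONSTRAINED LEAST SQUARES PROBLEMS WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the backward error of an approximate solution $Y$ to the real problem $\min_{BX=D}\|C-AX\|_F$ with $k$ right-hand sides. All four matrices are perturbed, and each perturbation is measured in the 2-norm against its own tolerance. For $k=1$, Cox and Higham obtained an upper bound by fixing the perturbations to the constraints; this bound can be too large by an arbitrary factor. We derive an eigenvalue formula that gives upper and lower bounds for every $k$, with no assumption on rank, conditioning or the accuracy of $Y$. The ratio of the bounds is $(4+2\sqrt{1+\omega^2})^{1/2}$, where $\omega$ is $\|Y\|_2$ times the ratio of the tolerances for $B$ and $D$. It is therefore below $2.62$ when $\omega\le1$. For $k=1$ a variant has ratio below $6.2$ for all $\omega$. For rational data we show that the backward error can be computed to any accuracy in polynomial time if $k$ is fixed. If $k$ is part of the input, it is NP-hard to approximate within a factor $\omega^{1/3-\delta}$, for any fixed $0<\delta<1/3$.

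*AMS subject classification:* 65F20, 15A22, 68Q17.

*Key words:* Equality constrained least squares problem, multiple right-hand sides, backward error, inertia, symmetric pencil, NP-hardness.

## 1 Introduction.

An upper bound on a backward error can confirm that a computed solution is acceptable. To conclude that a solution is unacceptable we need a lower bound, and to decide most cases we need the two bounds to be close. This should hold for ill-conditioned problems too, since these are the ones on which algorithms are tested.

For the unconstrained least squares (LS) problem the theory is well developed. Waldén, Karlson and Sun [19] found the backward error in the Frobenius norm, and Sun [18] extended their formula to multiple right-hand sides. Hallman [7] showed that the estimate of Karlson and Waldén [9] extends to that case and is correct to within a factor $\sqrt2$. He has also given a variational characterization of the backward error [8]. For least squares minimization over a sphere, see [2, 15].

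Our subject is the problem with equality constraints and $k$ right-hand sides,

$$\text{LSE}:\quad \min_{BX=D}\|C-AX\|_F,\qquad A\in\mathbb R^{m\times n},\ B\in\mathbb R^{p\times n},\ C\in\mathbb R^{m\times k},\ D\in\mathbb R^{p\times k}. \tag{1.1}$$

Given $Y\in\mathbb R^{n\times k}$, we call $(E,H,F,G)$ *feasible* if $Y$ solves (1.1) with the data $A+E$, $C+H$, $B+F$, $D+G$. For positive tolerances $\alpha_A,\alpha_B,\alpha_C,\alpha_D$, the backward error is

$$\beta(Y)=\inf_{(E,H,F,G)\ \text{feasible}}\ \max\left\{\frac{\|E\|}{\alpha_A},\frac{\|H\|}{\alpha_C},\frac{\|F\|}{\alpha_B},\frac{\|G\|}{\alpha_D}\right\}. \tag{1.2}$$

Here and below $\|\cdot\|$ is the 2-norm. We speak of *relative tolerances* when $\alpha_A=\|A\|$, $\alpha_B=\|B\|$, $\alpha_C=\|C\|$ and $\alpha_D=\|D\|$.

With $k=1$ and relative tolerances, (1.2) is the backward error of Cox and Higham [2, (4.3), (4.7)], whose work is the closest to ours. They fix $F$ and $G$, minimize explicitly over $E$ and $H$, and so obtain an upper bound. They leave the full minimization open. Estimates based on linearization were later studied by Liu and Zhao [13] and by Diao and Zhou [4]. The two-sided estimate in [4] is for $k=1$ and requires a nonzero residual and a sufficiently small error. It also contains a minimization over the Lagrange multiplier that is not solved explicitly. Khatun and Ahmad [11] treat a different quantity, the structured backward error of the augmented system when an approximate residual and multiplier are supplied. We know of no published two-sided bounds on (1.2) for $k>1$.

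We minimize over all four perturbations, for arbitrary $k$. Our results are governed by the number

$$\omega=\frac{\alpha_B\|Y\|}{\alpha_D}. \tag{1.3}$$

The main result, Theorem 4.4, gives an explicit quantity $\mu$ such that, for all data and all $Y$,

$$\frac{\mu}{\sqrt2}\le\beta(Y)\le\bigl(2+\sqrt{1+\omega^2}\,\bigr)^{1/2}\mu .$$

No dimension or condition number appears in these constants. Since rounding $Y$ can already change $BY$ by an amount proportional to $\|B\|\|Y\|$, a natural choice is $\alpha_B=\|B\|$ and $\alpha_D=\|D\|+\|B\|\|Y\|$. Then $\omega\le1$, and the two bounds differ by a factor less than $2.62$. With relative tolerances $\omega$ can be large. We prove that for general $k$ a power of $\omega$ is then unavoidable in any bound computable in polynomial time, unless P = NP.

In Section 2 we recall the bound of Cox and Higham, show how it can fail, and state two results needed later. In Section 3 we solve a minimization problem over subspaces. Section 4 applies the solution to the LSE problem, obtaining first an exact formula in a norm adapted to $Y$ and then the bounds on $\beta(Y)$. In Section 5 we show that, for fixed $k$ and rational data, $\beta(Y)$ itself can be computed to any accuracy in polynomial time. Section 6 contains the hardness result.

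## 2 Backward error with fixed constraints, and other known results.

When $k=1$ we write $b,d,y,f,g$ for $C,D,Y,H,G$. The orthogonal projector onto a subspace $\mathcal U$ is denoted by $P_{\mathcal U}$, the null space of $B$ by $N(B)$, and the pseudo-inverse by a superscript $+$.

THEOREM 2.1. (Cox and Higham [2, Theorem 4.2, Corollary 4.3]) *Let $k=1$, $m+p\ge n\ge p$, $y\ne0$, $r=b-Ay$ and $\theta>0$. Fix $F$ and $g$ with $(B+F)y=d+g$. The minimum of $\|[E\ \ \theta f]\|_F$ over the feasible $(E,f,F,g)$ is*

$$\min\bigl\{\phi,\ \sigma_{\min}\bigl([\,AP_{N(B+F)}\ \ \ \phi(I-rr^+)\,]\bigr)\bigr\},\qquad \phi=\frac{\theta\|r\|}{(1+\theta^2\|y\|^2)^{1/2}} .$$

The bound $\beta^U(y)\ge\beta(y)$ of [2, Corollary 4.4] is obtained by taking for $F$ and $g$ the Rigal–Gaches perturbations [17] for the system $Bx=d$, and for $E$ and $f$ the minimizers in Theorem 2.1. The experiments in [2] show that it can be pessimistic when $B$ is ill conditioned. The loss can in fact be proportional to $\kappa(B)=\|B\|\|B^+\|$. Take relative tolerances, $0<\sigma<1$, and

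$$A=[\,0\ \ 1\ \ 1\,],\quad b=1,\quad B=\begin{bmatrix}1&0&0\\0&\sigma&0\end{bmatrix},\quad d=\begin{bmatrix}1\\0\end{bmatrix},\quad y=e_1 .$$

Since $By=d$, the Rigal–Gaches perturbations vanish. With $F=0$ the third unknown is unconstrained, so feasibility requires $(1+E_{13})(1+f-E_{11})=0$. Hence $\beta^U(y)\ge\sqrt2-1$. On the other hand, the single perturbation $F=\sigma e_2e_3^T$ is feasible, so $\beta(y)\le\sigma$. Thus

$$\beta^U(y)\ge(\sqrt2-1)\,\kappa(B)\,\beta(y).$$

Here $\omega=1$, so the bounds of Section 4 determine $\beta(y)$ to within a factor $2.62$ for every $\sigma$.

The next two results are used only in Section 5. The first is the norm-preserving completion theorem, written in interpolation form. The symbol $\preceq$ denotes the positive semidefinite ordering.

THEOREM 2.2. (Parrott [16]; Davis, Kahan and Weinberger [3]) *Let $Y,E_2\in\mathbb R^{n\times k}$, $V,E_1\in\mathbb R^{m\times k}$ and $\epsilon\ge0$. There is a matrix $E$ with $EY=E_1$, $E^TV=E_2$ and $\|E\|\le\epsilon$ if and only if*

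$$V^TE_1=E_2^TY,\qquad E_1^TE_1\preceq\epsilon^2Y^TY,\qquad E_2^TE_2\preceq\epsilon^2V^TV .$$

To recover the usual form, use orthonormal bases adapted to the ranges of $Y$ and $V$. The inequalities then say that one block column and one block row of $E$ are well defined and have norm at most $\epsilon$. The equation says that they agree on their common block.

THEOREM 2.3. (Grigoriev and Pasechnik [6, Theorem 1.2, Corollary 1.6]) *For each fixed $s$, one can decide in polynomial time whether $s$ polynomial equations of degree at most $2$, with rational coefficients and any number of unknowns, have a real solution.*

## 3 Minimizing over subspaces.

Sun [18] reduces the LS backward error to a minimization over the subspace that contains the perturbed residuals. For the LSE problem we need a subspace that contains the residuals together with their Lagrange multipliers. For $M\in\mathbb R^{(m+p)\times n}$ and $R\in\mathbb R^{m\times k}$, we therefore define

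$$\nu(M,R)=\inf_{\mathcal W\subseteq\mathbb R^{m+p}}\max\bigl\{\|P_{\mathcal W}M\|,\ \|(I-P_{J\mathcal W})R\|\bigr\},\qquad J=[\,I_m\ \ 0\,]\in\mathbb R^{m\times(m+p)}, \tag{3.1}$$

where $\mathcal W$ ranges over subspaces of every dimension.

We evaluate $\nu$ with the aid of a lemma on pairs of quadratic forms. Its case $\ell=1$ is Yuan's lemma [20], and a closely related result on isotropic subspaces of complex Hermitian pairs is due to Li and Sze [12]. We make no claim of novelty for the lemma, but we prove the real form that we need.

LEMMA 3.1. *Let $P$ and $Q$ be real symmetric matrices such that $(1-s)P+sQ$ has at least $\ell$ negative eigenvalues for every $s\in[0,1]$. Then $P$ and $Q$ are both negative definite on some subspace of dimension $\ell$.*

PROOF. By compactness, the hypothesis survives small perturbations of $P$ and $Q$. It suffices to prove the conclusion after adding small positive definite matrices to both. We may therefore assume the generic situation in which $P$ and $Q$ are nonsingular and the pencil $P-\lambda Q$ has distinct eigenvalues.

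Eigenvectors $x,z$ for different eigenvalues satisfy $x^TPz=x^TQz=0$. Their real and imaginary parts give a real congruence that reduces the pair to block diagonal form. There is a block of order 1 for each real eigenvalue and a block of order 2 for each conjugate pair. Call a vector *negative* if both forms are negative at it. It is enough to find $\ell$ negative vectors supported on disjoint sets of blocks.

On a block of order 2 the eigenvalues are not real, so every nontrivial real combination of the two forms is nonsingular and indefinite. The block thus contributes exactly one negative eigenvalue for every $s$. Choose coordinates in which the forms are $2x_1x_2$ and $ax_1^2+2bx_1x_2+cx_2^2$. The combination $ax_1^2+cx_2^2$ is indefinite, so the second form is negative at one of the coordinate vectors. A small change to that vector makes the first form negative as well.

A block of order 1 is a pair $(a_i,b_i)$ of nonzero numbers. If both are negative, it supplies a negative vector and one negative eigenvalue for every $s$. Let $\ell_0$ be the number of these blocks plus the number of blocks of order 2. If both numbers are positive, the block contributes nothing. For the other blocks put $s_i=a_i/(a_i-b_i)\in(0,1)$, and let

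$$\mathcal I=\{i:a_i<0<b_i\},\qquad \mathcal J=\{j:b_j<0<a_j\}.$$

Block $i\in\mathcal I$ contributes a negative eigenvalue precisely when $s<s_i$, and block $j\in\mathcal J$ precisely when $s>s_j$.

Join $i\in\mathcal I$ to $j\in\mathcal J$ if $s_j<s_i$. This condition is equivalent to $b_i/|b_j|<|a_i|/a_j$, and $e_i+xe_j$ is negative when $x^2$ lies strictly between these two numbers.

Consider any vertex cover of this bipartite graph. All uncovered $i\in\mathcal I$ and $j\in\mathcal J$ satisfy $s_i\le s_j$. Hence there is an $s\in[0,1]$ at which no uncovered block contributes a negative eigenvalue, and the cover must have at least $\ell-\ell_0$ elements. By König's theorem the graph has a matching with at least $\ell-\ell_0$ edges. These edges provide the remaining negative vectors. □

We write $\lambda_m$ for the $m$th smallest eigenvalue.

THEOREM 3.2. *For all $M\in\mathbb R^{(m+p)\times n}$ and $R\in\mathbb R^{m\times k}$,*

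$$\nu(M,R)^2=\max_{t\ge0}\lambda_m(\mathcal M(t)),\qquad \mathcal M(t)=\begin{bmatrix}MM^T&tJ^T\\ tJ&RR^T\end{bmatrix}. \tag{3.2}$$

*The infimum in* (3.1) *is unchanged if we require $\dim\mathcal W\le k$.*

PROOF. The coefficient of $t$ in $\mathcal M(t)$ has $m$ negative eigenvalues, so $\lambda_m(\mathcal M(t))\to-\infty$ as $t\to\infty$. The maximum is therefore attained. It is nonnegative because $\mathcal M(0)\succeq0$.

Suppose that both norms in (3.1) are at most $\epsilon$. For $w\in\mathcal W$ and $z\in(J\mathcal W)^\perp$,

$$\begin{bmatrix}w\\z\end{bmatrix}^T\mathcal M(t)\begin{bmatrix}w\\z\end{bmatrix}=\|M^Tw\|^2+\|R^Tz\|^2\le\epsilon^2(\|w\|^2+\|z\|^2).$$

These vectors form a subspace of dimension $\dim\mathcal W+m-\dim J\mathcal W\ge m$. By the Courant–Fischer theorem, $\lambda_m(\mathcal M(t))\le\epsilon^2$ for all $t$.

Conversely, let $\epsilon>0$ be such that $\epsilon^2$ exceeds the maximum in (3.2) and $N=\epsilon^2I-RR^T$ is nonsingular. Let $\ell\le k$ be the number of negative eigenvalues of $N$, and put

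$$P=MM^T-\epsilon^2I,\qquad Q=J^TN^{-1}J.$$

For $t\ge0$ the matrix $\mathcal M(t)-\epsilon^2I$ has at least $m$ negative eigenvalues. It is congruent to $\operatorname{diag}(P+t^2Q,\,-N)$, and $-N$ has $m-\ell$ negative eigenvalues. Hence $P+t^2Q$ has at least $\ell$ negative eigenvalues, as does $Q$ itself.

Lemma 3.1 gives a subspace $\mathcal W$ of dimension $\ell$ on which $P$ and $Q$ are negative definite. (If $\ell=0$ we take $\mathcal W=\{0\}$.) The property of $P$ means that $\|P_{\mathcal W}M\|<\epsilon$. The property of $Q$ implies that $\mathcal U=J\mathcal W$ has dimension $\ell$ and that $N$ is negative definite on $N^{-1}\mathcal U$. The orthogonal complement of $N^{-1}\mathcal U$ with respect to the form $N$ is $\mathcal U^\perp$. By the law of inertia, $N$ is positive definite on $\mathcal U^\perp$, which says that $\|(I-P_{\mathcal U})R\|<\epsilon$. Since $\epsilon^2$ can be arbitrarily close to the maximum, both assertions follow. □

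## 4 The LSE problem.

Dividing $A,C,\alpha_C$ by $\alpha_A$ and $B,D,\alpha_D$ by $\alpha_B$, we can arrange that

$$\alpha_A=\alpha_B=1$$

without changing $\beta(Y)$ or $\omega$. All formulae in this section and the next refer to the scaled data. We write

$$R=C-AY,\qquad S=D-BY .$$

We begin with the normal equations of the perturbed problem.

LEMMA 4.1. *The perturbation $(E,H,F,G)$ is feasible if and only if $FY-G=S$ and, for some $\Xi\in\mathbb R^{p\times k}$,*

$$(A+E)^TV+(B+F)^T\Xi=0,\qquad V=R+H-EY. \tag{4.1}$$

PROOF. The problem separates by columns. A convex quadratic is minimized over an affine set at exactly those points of the set where its gradient is orthogonal to the set. No rank condition is involved. □

Theorem 3.2 immediately gives an exact backward error if the perturbations are measured in the coordinates $X-Y$. In these coordinates the right-hand sides are $R$ and $S$, and their perturbations are $H-EY$ and $G-FY$.

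THEOREM 4.2. *For all data, all $k$ and all $Y$,*

$$\inf_{(E,H,F,G)\ \text{feasible}}\max\left\{\left\|\begin{bmatrix}E\\F\end{bmatrix}\right\|,\ \frac{\|H-EY\|}{\alpha_C},\ \frac{\|G-FY\|}{\alpha_D}\right\}=\max\left\{\frac{\|S\|}{\alpha_D},\ \nu\left(\begin{bmatrix}A\\B\end{bmatrix},\frac{R}{\alpha_C}\right)\right\}.$$

PROOF. Put $M=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$. For a feasible perturbation we have $G-FY=-S$. With $\mathcal W=\operatorname{range}\left[\begin{smallmatrix}V\\ \Xi\end{smallmatrix}\right]$, equation (4.1) gives

$$P_{\mathcal W}M=-P_{\mathcal W}\begin{bmatrix}E\\F\end{bmatrix},\qquad (I-P_{J\mathcal W})R=-(I-P_{J\mathcal W})(H-EY).$$

This proves that the left side is at least the right. Conversely, given $\mathcal W$, take

$$\begin{bmatrix}E\\F\end{bmatrix}=-P_{\mathcal W}M,\qquad G=FY-S,\qquad H=EY-(I-P_{J\mathcal W})R .$$

Then $V=P_{J\mathcal W}R$, so the columns of $\left[\begin{smallmatrix}V\\ \Xi\end{smallmatrix}\right]$ lie in $\mathcal W$ for some $\Xi$, and (4.1) holds. □

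We now turn to $\beta(Y)$. Define

$$T_C=(\alpha_C^2I+Y^TY)^{-1/2},\qquad T_D=(\alpha_D^2I+Y^TY)^{-1/2},\qquad K=(I+\alpha_D^{-2}YY^T)^{-1/2},$$

$$\widehat R=RT_C,\qquad \widehat S=ST_D,\qquad B_0=B+\widehat S\,T_DY^T .$$

Note that $\|K\|\le1$ and $\|K^{-1}\|=\widehat\omega$, where $\widehat\omega=(1+\omega^2)^{1/2}$. The matrices

$$Q_C=\begin{bmatrix}Y\\-\alpha_CI\end{bmatrix}T_C,\qquad Q_D=\begin{bmatrix}Y\\-\alpha_DI\end{bmatrix}T_D,\qquad Q_K=\begin{bmatrix}I\\ \alpha_D^{-1}Y^T\end{bmatrix}K$$

have orthonormal columns, and $[Q_D\ \ Q_K]$ is orthogonal.

The equation $FY-G=S$ can be written $[F\ \ G/\alpha_D]Q_D=\widehat S$. Its general solution is

$$[F\ \ G/\alpha_D]=\widehat SQ_D^T+ZQ_K^T,\quad Z\in\mathbb R^{p\times n},\qquad\text{and then}\quad B+F=B_0+ZK. \tag{4.2}$$

Similarly, the perturbed residual satisfies

$$VT_C=\widehat R-[E\ \ H/\alpha_C]Q_C. \tag{4.3}$$

The following construction adapts the optimal perturbations of [18, 19].

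LEMMA 4.3. *Suppose that a subspace $\mathcal U\subseteq\mathbb R^m$ and matrices $E_0$ and $Z$ satisfy $(A+E_0)^T\mathcal U\subseteq\operatorname{range}\bigl((B_0+ZK)^T\bigr)$. Then*

$$\beta(Y)^2\le\max\bigl\{\|E_0\|^2+\|(I-P_{\mathcal U})\widehat R\|^2,\ \ \|Z\|^2+\|\widehat S\|^2\bigr\}.$$

PROOF. Define $F$ and $G$ by (4.2), and put

$$[E\ \ H/\alpha_C]=P_{\mathcal U}[E_0\ \ 0]+(I-P_{\mathcal U})\widehat RQ_C^T .$$

By (4.3), the columns of $V$ lie in $\mathcal U$. Moreover $E^Tu=E_0^Tu$ for $u\in\mathcal U$, so (4.1) holds for some $\Xi$. The two terms in the maximum bound $\|[E\ \ H/\alpha_C]\|^2$ and $\|[F\ \ G/\alpha_D]\|^2$, respectively. □

To apply Theorem 3.2 we must combine $E$ and $ZK$ into one perturbation, although they carry different weights on the right. We do this with a scaling parameter $\tau>0$, of the kind used for structured singular values [5]. Let

$$L_\tau=(I+\tau^2K^2)^{1/2},\qquad M_\tau=\begin{bmatrix}A\\ \tau B_0\end{bmatrix}L_\tau^{-1},\qquad \mu_\tau=\max\bigl\{\|\widehat S\|,\ \nu(M_\tau,\widehat R)\bigr\}.$$

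By Theorem 3.2,

$$\mu_\tau^2=\max\left\{\|\widehat S\|^2,\ \ \max_{t\ge0}\lambda_m\left(\begin{bmatrix}M_\tau M_\tau^T&tJ^T\\ tJ&\widehat R\widehat R^T\end{bmatrix}\right)\right\}. \tag{4.4}$$

THEOREM 4.4. *For all data, all $k$, all $Y$ and all $\tau>0$,*

$$\frac{\mu_\tau}{\sqrt2}\le\beta(Y)\le\bigl(2+\max\{\tau^2,\ \widehat\omega^2/\tau^2\}\bigr)^{1/2}\mu_\tau .$$

*In particular, for $\tau=\widehat\omega^{1/2}$,*

$$\frac{\mu_\tau}{\sqrt2}\le\beta(Y)\le\bigl(2+\sqrt{1+\omega^2}\,\bigr)^{1/2}\mu_\tau. \tag{4.5}$$

PROOF. Take a feasible perturbation for which the maximum in (1.2) equals $\epsilon$. Then $[E\ \ H/\alpha_C]$ and $[F\ \ G/\alpha_D]$ have norm at most $\sqrt2\epsilon$. By (4.2), so do $\widehat S$ and $Z$. Put

$$\mathcal W=\operatorname{range}\begin{bmatrix}V\\ \Xi/\tau\end{bmatrix},\qquad \Delta=\begin{bmatrix}E\\ \tau ZK\end{bmatrix}L_\tau^{-1}=\begin{bmatrix}E&0\\0&Z\end{bmatrix}\left(\begin{bmatrix}I\\ \tau K\end{bmatrix}L_\tau^{-1}\right).$$

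The factor in parentheses has orthonormal columns, so $\|\Delta\|\le\sqrt2\epsilon$. Equation (4.1) says that $P_{\mathcal W}(M_\tau+\Delta)=0$, whence $\|P_{\mathcal W}M_\tau\|\le\sqrt2\epsilon$. Since $J\mathcal W=\operatorname{range}(V)$, equation (4.3) gives $\|(I-P_{J\mathcal W})\widehat R\|\le\sqrt2\epsilon$. Thus $\mu_\tau\le\sqrt2\epsilon$, which proves the lower bound.

For the upper bound let $\epsilon>\mu_\tau$. Choose $\mathcal W$ such that $\|P_{\mathcal W}M_\tau\|<\epsilon$ and $\|(I-P_{J\mathcal W})\widehat R\|<\epsilon$. Write $-P_{\mathcal W}M_\tau=\left[\begin{smallmatrix}\Delta_1\\ \Delta_2\end{smallmatrix}\right]$, where $\Delta_1$ has $m$ rows. Then

$$(A+\Delta_1L_\tau)^Tu+\tau\,(B_0+\tau^{-1}\Delta_2L_\tau)^T\xi=0\qquad\text{for all }\begin{bmatrix}u\\ \xi\end{bmatrix}\in\mathcal W. \tag{4.6}$$

Lemma 4.3 therefore applies with $\mathcal U=J\mathcal W$, $E_0=\Delta_1L_\tau$ and $Z=\tau^{-1}\Delta_2L_\tau K^{-1}$. Since $L_\tau$ and $K$ commute,

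$$\|E_0\|^2\le(1+\tau^2)\epsilon^2,\qquad \|Z\|^2\le\|I+\tau^{-2}K^{-2}\|\,\epsilon^2=(1+\widehat\omega^2/\tau^2)\epsilon^2 .$$

The result follows on letting $\epsilon\downarrow\mu_\tau$. □

The lower bound holds for every $\tau$, so we are free to choose $\tau$ in other ways. In two situations this removes the dependence on $\omega$.

THEOREM 4.5. (a) *If $k=1$ and $\mu_*=\sup\{\mu_\tau:1\le\tau\le\widehat\omega\}$, then*

$$\mu_*/\sqrt2\le\beta(y)\le\sqrt{19}\,\mu_* .$$

(b) *Let $k$ be arbitrary, and let the tolerances for $A$ and $B$ be relative, so that $\|A\|=\|B\|=1$ after scaling. Suppose that $B$ has full row rank, and put $\kappa=\kappa(B)$ and $\tau=\kappa^{1/2}$. If $\mu_\tau<1/(5\kappa)$, then*

$$\mu_\tau/\sqrt2\le\beta(Y)\le5\kappa^{1/2}\mu_\tau .$$

PROOF. Only the upper bounds need proof.

(a) Let $\epsilon>\mu_*$, and write $\widehat r$ for the vector $\widehat R$. If $\|\widehat r\|\le\sqrt2\epsilon$, then Lemma 4.3 with $\mathcal U=\{0\}$, $E_0=0$ and $Z=0$ gives $\beta(y)\le\sqrt2\epsilon$. Otherwise let $\mathcal C$ be the convex cone of nonzero vectors whose angle with $\widehat r$ is less than $\arcsin(\epsilon/\|\widehat r\|)<\pi/4$. By Lemma 4.3 with $\mathcal U=\operatorname{span}\{u\}$, it suffices to find $u\in\mathcal C$, $\xi$, $E_0$ and $Z$ such that

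$$h+E_0^Tu+KZ^T\xi=0,\qquad \|E_0\|,\|Z\|\le3\sqrt2\,\epsilon,\qquad\text{where } h=A^Tu+B_0^T\xi. \tag{4.7}$$

Call $(u,\xi)$ *admissible at* $\tau$ if $u\in\mathcal C$, $\|u\|=1$ and

$$\|L_\tau^{-1}h\|^2<\epsilon^2(1+\|\xi\|^2/\tau^2).$$

Each $\tau\in[1,\widehat\omega]$ has an admissible pair. Indeed, with $\mathcal W$ as in (4.6), we can normalize $P_{J\mathcal W}\widehat r$ to obtain $u$, and then choose $\xi$ so that $\left[\begin{smallmatrix}u\\ \xi/\tau\end{smallmatrix}\right]\in\mathcal W$. There are three cases.

1. Some pair admissible at $\tau=1$ has $\|\xi\|\le1$. Then $\|h\|\le2\epsilon$, and we take $E_0=-uh^T$ and $Z=0$.

2. Some pair admissible at $\tau=\widehat\omega$ has $\|\xi\|\ge\widehat\omega$. Here $\|K^{-1}L_\tau\|=\sqrt2\,\widehat\omega$, so $\|K^{-1}h\|\le2\epsilon\|\xi\|$. We take $E_0=0$ and $Z=-\xi h^TK^{-1}/\|\xi\|^2$.

3. Neither case occurs. Consider the set of $\tau\in[1,\widehat\omega]$ having an admissible pair with $\|\xi\|<\tau$, and the set having one with $\|\xi\|>\tau$. Both sets are relatively open. They cover the interval, since a small change to $\xi$ preserves admissibility. The first contains $\widehat\omega$ and the second contains $1$. By connectedness, some $\tau$ has admissible pairs $(u_-,\xi_-)$ and $(u_+,\xi_+)$ with $\|\xi_-\|<\tau<\|\xi_+\|$.

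In the third case put

$$(u,\xi)=(u_-,\xi_-)+c\,(u_+,\xi_+),\qquad c=2\tau/\|\xi_+\|<2 .$$

Then $u\in\mathcal C$ and $\|\xi\|\ge\tau$. Also $\|u\|\ge1$, because $u_-^Tu_+\ge0$. For this pair,

$$\|L_\tau^{-1}h\|\le\sqrt2\,\epsilon+(c^2+4)^{1/2}\epsilon\le3\sqrt2\,\epsilon .$$

The vectors $h_1=L_\tau^{-2}h$ and $h_2=\tau KL_\tau^{-2}h$ satisfy $h=h_1+\tau Kh_2$ and $\|h_1\|^2+\|h_2\|^2=\|L_\tau^{-1}h\|^2$. Hence (4.7) holds with $E_0=-uh_1^T/\|u\|^2$ and $Z=-\tau\xi h_2^T/\|\xi\|^2$.

(b) Take $\mu_\tau<\epsilon<1/(5\kappa)$ and start from (4.6). Put $E_1=\Delta_1L_\tau$ and $B_1=B_0+\tau^{-1}\Delta_2L_\tau$. Then

$$\|E_1\|\le(2\kappa)^{1/2}\epsilon<0.3,\qquad \|B_1-B\|\le(1+\sqrt2)\epsilon<1/(2\kappa),$$

so $B_1$ has full row rank and $\|B_1^+\|\le2\kappa$. From $L_\tau=L_\tau^{-1}+\tau^2L_\tau^{-1}K^2$ we obtain

$$B_1=B_0+ZK+\tau^{-1}\Delta_2L_\tau^{-1},\qquad Z=\tau\Delta_2L_\tau^{-1}K,\qquad \|Z\|\le\epsilon .$$

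We transfer the last term of $B_1$ to $A$ by setting

$$E_0=E_1-\tau^{-1}(A+E_1)B_1^+\Delta_2L_\tau^{-1}.$$

For $u\in J\mathcal W$, equation (4.6) shows that $(A+E_1)^Tu=B_1^T\zeta$ with $\zeta=(B_1^+)^T(A+E_1)^Tu$. It follows that $(A+E_0)^Tu=(B_0+ZK)^T\zeta$. Finally $\|E_0\|\le(\sqrt2+2.6)\kappa^{1/2}\epsilon$, and Lemma 4.3 gives $\beta(Y)\le5\kappa^{1/2}\epsilon$. □

Part (a) covers the setting of [2], and its two bounds have ratio $\sqrt{38}<6.2$.

We close this section with three remarks on the evaluation of (4.4).

First, $\nu$ is invariant under orthogonal transformations of $\mathbb R^m$. After a QR factorization, only the first $n+k$ rows of $[A\ \ R]$ can be nonzero. A subspace $J\mathcal W$ of dimension at most $k$ can be rotated so that it involves at most $k$ further rows. Hence $m$ may be replaced by $\min\{m,n+2k\}$.

Second, $\mathcal M(t)-\epsilon^2I$ is a linear pencil in $t$, which is regular if $\epsilon^2$ is not an eigenvalue of $\mathcal M(0)$. To test whether $\nu<\epsilon$, it then suffices to evaluate $\lambda_m$ at $t=0$ and at the positive real eigenvalues of this pencil.

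Third, if the data, $Y$, the tolerances and $\tau$ are rational, then so are $M_\tau M_\tau^T$, $\widehat R\widehat R^T$ and $\widehat S\widehat S^T$. By Descartes' rule, the inertia of $\mathcal M(t)-\epsilon^2I$ is determined by the signs of the coefficients of its characteristic polynomial. These are polynomials in the single variable $t$. For rational $\epsilon$, the inequality $\mu_\tau<\epsilon$ can therefore be decided in polynomial time by univariate sign determination [1, Chapter 10]. Rounding $\tau$ and the tolerances to powers of 2 changes the ratio of the bounds in (4.5) by at most a constant factor.

## 5 A fixed number of right-hand sides.

When $k$ is fixed, no factor need be lost. In particular, the backward error that is bounded in [2] can be computed to any accuracy in polynomial time.

THEOREM 5.1. *Fix $k$. Let $A,B,C,D,Y$ be rational, and let the tolerances be rational or relative. Then $\beta(Y)$ can be computed with absolute error at most $2^{-j}$ in time polynomial in $j$ and the length of the input.*

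PROOF. First let the tolerances and $\epsilon\ge0$ be rational. We show how to decide whether some feasible perturbation makes the maximum in (1.2) at most $\epsilon$.

The matrices $E$ and $F$ enter Lemma 4.1 only through $E_1=EY$, $E_2=E^TV$, $F_1=FY$ and $F_2=F^T\Xi$. Take $V,\Xi,H,G,F_2$ as unknowns, and satisfy the equations of that lemma by defining

$$E_1=R+H-V,\qquad F_1=S+G,\qquad E_2=-A^TV-B^T\Xi-F_2 .$$

These expressions are affine in the unknowns. By Theorem 2.2, the required perturbation exists if and only if the following system has a solution:

$$\begin{aligned}
V^TE_1&=E_2^TY, & E_1^TE_1&\preceq\epsilon^2Y^TY, & E_2^TE_2&\preceq\epsilon^2V^TV, & H^TH&\preceq\epsilon^2\alpha_C^2I,\\
\Xi^TF_1&=F_2^TY, & F_1^TF_1&\preceq\epsilon^2Y^TY, & F_2^TF_2&\preceq\epsilon^2\Xi^T\Xi, & G^TG&\preceq\epsilon^2\alpha_D^2I.
\end{aligned}$$

Each inequality becomes an equation when $T^TT$ is added to its left side, where $T$ is a new $k\times k$ unknown. We obtain $5k^2+3k$ scalar equations of degree at most 2, regardless of $m$, $n$ and $p$. Theorem 2.3 decides their solvability in polynomial time. The feasible perturbation $(0,-R,0,-S)$ gives an initial upper bound on $\beta(Y)$, and bisection completes the computation.

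For relative tolerances we have $\beta(Y)\le1$, because annihilating all the data is feasible. Multiplying each tolerance by a factor in $[1,1+\eta]$ divides $\beta(Y)$ by a factor in the same interval. It is therefore enough to use rational approximations to the four norms with $\eta=2^{-j-1}$, and these can be found in polynomial time. □

## 6 An arbitrary number of right-hand sides.

Sun's formula [18] shows that multiple right-hand sides cause no essential difficulty for the LS problem. For the LSE problem the situation is different.

We use a reduction from vertex cover [10]. That problem remains NP-complete for connected graphs, since adding a vertex adjacent to all the others raises the minimum size of a cover by one. Consider a connected graph with $N$ vertices and $q\ge2$ edges, so that $N<2q$, and an integer $r$ with $1\le r<N$. If the $j$th edge is $\{u,v\}$, let the $j$th columns of $P_1,P_2\in\mathbb R^{N\times q}$ be $e_u$ and $e_v-e_u$, respectively. For diagonal $Z$, the $j$th column of $P_1+P_2Z$ is then a point on the line through $e_u$ and $e_v$. This representation of a graph by lines is familiar from matroid matching [14].

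LEMMA 6.1. (a) *If the graph has a vertex cover of size $r$, then $P_1+P_2Z=TW$ for some diagonal $Z$ and some $T\in\mathbb R^{N\times r}$ and $W\in\mathbb R^{r\times q}$, all with entries in $\{0,1\}$.*

(b) *If, for some diagonal $Z$, the matrix $P_1+P_2Z$ differs from a matrix of rank at most $r$ by less than $1/(2N)$ in every entry, then the graph has a vertex cover of size $r$.*

PROOF. For (a), let $Z$ select an end of each edge that belongs to the cover, and let the columns of $T$ be the unit vectors of the cover.

For (b), choose $\Pi\in\mathbb R^{(N-r)\times N}$ of full row rank that annihilates the matrix of rank at most $r$. Select $N-r$ columns of $\Pi$ whose determinant has largest modulus, and premultiply $\Pi$ by the inverse of that submatrix. The selected columns now form the identity, and by Cramer's rule no entry of $\Pi$ exceeds 1 in modulus. Hence all entries of $\Pi(P_1+P_2Z)$ have modulus less than $1/2$. If both ends of the $j$th edge were selected, the $j$th column would contain both $z_{jj}$ and $1-z_{jj}$, which is impossible. The $r$ unselected vertices therefore form a cover. □

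THEOREM 6.2. *Fix $0<\delta<1/3$ and use relative tolerances. Given rational $A,B,C,D,Y$ with $\omega>1$ and a rational $\epsilon_0>0$, with $k$ part of the input, it is NP-hard to distinguish the case $\beta(Y)\le\epsilon_0$ from the case $\beta(Y)\ge\omega^{1/3-\delta}\epsilon_0$. This remains true when $A$ has full column rank, $B$ has full row rank and $BY=D$.*

PROOF. The constraint $FY=G$ will force $F$ to contain three scaled images of one matrix $Z$. There will be three groups of right-hand sides. The first makes $Z$ nearly upper triangular, the second makes it nearly lower triangular, and the third imposes the rank condition of Lemma 6.1.

*The data.* Let $\gamma$ be an integer exceeding a sufficiently large polynomial in $q$; it is fixed at the end of the proof. Put

$$\theta=\gamma^{-6},\qquad \sigma=\theta^{2q+2},\qquad \epsilon=\theta\sigma .$$

Divide the $n$ unknowns into seven blocks, of sizes $q,q,N,1,q,r,1$. Take $k=3q$ right-hand sides, in three blocks of size $q$, and let $p=q+r+1$ and $m=k+n$. Define

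$$\Lambda_1=\operatorname{diag}(\theta,\theta^2,\dots,\theta^q),\qquad \Lambda_2=\operatorname{diag}(\theta^{2q},\theta^{2q-1},\dots,\theta^{q+1}),$$

$$\Lambda=\operatorname{diag}(\Lambda_1,\ \Lambda_2,\ \sigma I_N,\ 1,\ \sigma I_q,\ \theta^{-1}\sigma I_r,\ \sigma),$$

$$\Sigma=\operatorname{diag}(\theta\Lambda_1,\ \theta\Lambda_2,\ \sigma I_q),\qquad \Gamma=\operatorname{diag}(\epsilon\gamma^2I_{q+r},\ 1),$$

and the $n\times k$ matrices

$$A_0^T=\epsilon\begin{bmatrix}0&0&0\\0&0&0\\0&0&-\gamma P_1\\0&0&0\\ \gamma^3I&\gamma^4I&\gamma^5I\\0&0&0\\0&0&0\end{bmatrix},\qquad Y=\begin{bmatrix}-\gamma^{-1}I&-\gamma^{-2}P_2^T&0&0\\ I&0&0&0\\0&I&0&0\\0&0&1&0\\0&0&0&0\\0&0&0&0\\0&0&\gamma^{-3}&0\end{bmatrix}.$$

The block columns displayed for $Y$ have widths $q$, $N$, $1$ and $2q-N-1$. Set

$$A=\begin{bmatrix}A_0\\ \Lambda\end{bmatrix},\qquad B=[\,0\ \ \Gamma\,],\qquad C=AY+\begin{bmatrix}\Sigma\\0\end{bmatrix},\qquad D=BY .$$

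Both $A$ and $B$ have full rank. We have $\|B\|=1$ and $\|D\|=\gamma^{-3}$, while $\|A\|$, $\|C\|$ and $\|Y\|$ lie in $[1,2]$. Thus $\gamma^3\le\omega\le2\gamma^3$.

Write $\Phi=F^T$, with block rows $\Phi_1,\dots,\Phi_7$. Partition $E=\left[\begin{smallmatrix}E_0\\E_1\end{smallmatrix}\right]$ and $\Delta=H-EY=\left[\begin{smallmatrix}\Delta_0\\ \Delta_1\end{smallmatrix}\right]$ in the same way as $A$. We postmultiply (4.1) by $\Sigma^{-1}$ and put $\Psi=-\Xi\Sigma^{-1}$. Lemma 4.1 then says that a perturbation is feasible if and only if

$$G^T=\begin{bmatrix}\Phi_2-\gamma^{-1}\Phi_1\\ \Phi_3-\gamma^{-2}P_2\Phi_1\\ \Phi_4+\gamma^{-3}\Phi_7\\0\end{bmatrix} \tag{6.1}$$

and, for some $\Psi=[\Psi_1\ \ \Psi_2\ \ \Psi_3]\in\mathbb R^{p\times k}$,

$$(B^T+\Phi)\Psi=A_0^T+\Theta, \tag{6.2}$$

where

$$\Theta=E_0^T+\bigl((A_0+E_0)^T\Delta_0+E_1^T\Delta_1\bigr)\Sigma^{-1}+\Lambda\Delta_1\Sigma^{-1}. \tag{6.3}$$

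*A cover gives a small backward error.* Take $Z,T,W$ from Lemma 6.1(a). Put

$$\Phi_1=\epsilon[\,Z\ \ 0\ \ 0\,],\qquad \Phi_2=\gamma^{-1}\Phi_1,\qquad \Phi_3=\gamma^{-2}P_2\Phi_1-\epsilon\gamma^{-3}[\,0\ \ T\ \ 0\,],$$

let the other $\Phi_i$ be zero, and define $G$ by (6.1). With

$$\Psi=\begin{bmatrix}\gamma I&\gamma^2I&\gamma^3I\\0&0&\gamma^4W\\0&0&0\end{bmatrix}\qquad\text{we find}\qquad (B^T+\Phi)\Psi-A_0^T=\epsilon\begin{bmatrix}\gamma Z&\gamma^2Z&\gamma^3Z\\ Z&\gamma Z&\gamma^2Z\\ \gamma^{-1}P_2Z&P_2Z&0\\0&0&0\\0&0&0\\0&0&\gamma^6W\\0&0&0\end{bmatrix}.$$

We make $\Theta$ equal to this matrix. Take $\Delta_0=0$ and $E_1=0$, so that the middle term of (6.3) vanishes. The blocks $(2,1)$, $(3,1)$ and $(3,2)$ have entries of modulus at most $\epsilon$, and we assign them to $E_0^T$. Every other nonzero entry has modulus at most $\epsilon/\theta$. Because $Z$ is diagonal, each such entry occupies a position $(l,j)$ with $\Sigma_{jj}\le\theta\Lambda_{ll}$. It can therefore be produced by an entry of $\Delta_1$ of modulus at most $\epsilon$.

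All entries of $E$, $F$, $\Delta$ and $\gamma^3G$ are now at most $\epsilon$ in modulus, so these matrices have norm at most $m\epsilon$. Since $H=\Delta+EY$, we obtain

$$\beta(Y)\le3m\epsilon. \tag{6.4}$$

*A small backward error gives a cover.* Let $0<\eta\le1$, and suppose that some feasible perturbation makes the maximum in (1.2) at most $\eta\gamma\epsilon$. In the rest of the proof, $O(x)$ denotes a matrix whose norm is at most $x$ times a polynomial in $q$. The polynomial does not otherwise depend on the instance, nor on $\gamma$, $\eta$ or the perturbation.

We have $\|\Phi\|\le\eta\gamma\epsilon$ and $\|G\|\le\eta\gamma^{-2}\epsilon$, and both $E$ and $\Delta$ are $O(\eta\gamma\epsilon)$. Also $A_0=O(\gamma^5\epsilon)$ and $\|\Sigma^{-1}\|=\gamma^{-6}/\epsilon$. Hence the first two terms in (6.3) are $O(\eta\gamma\epsilon)$, and

$$\Theta_{lj}=O(\eta\gamma\epsilon)\qquad\text{whenever }\Lambda_{ll}\le\Sigma_{jj}. \tag{6.5}$$

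This estimate covers the following parts of $\Theta$:

- all of block rows 3, 5 and 7;
- the blocks $(6,1)$ and $(6,2)$;
- the strictly lower triangle of block $(1,1)$;
- the strictly upper triangle of block $(2,2)$.

Premultiply the last $p$ rows of (6.2) by $\Gamma^{-1}$, which has norm $1/(\epsilon\gamma^2)$. The coefficient of $\Psi$ becomes the identity plus a matrix of norm at most $\eta/\gamma\le1/2$. In these rows the only block of $\Theta$ not covered by (6.5) is $(6,3)$, and it has just $r$ rows. Writing $I_0$ for the first $q$ columns of $I_p$, we conclude that

$$\Psi_i=\gamma^i\bigl(I_0+O(\eta/\gamma)\bigr)\quad(i=1,2),\qquad \Psi_3=\gamma^3\bigl(I_0+O(\eta/\gamma)\bigr)+\Upsilon,\qquad \operatorname{rank}\Upsilon\le r .$$

Put $\widetilde Z=\Phi_1I_0/\epsilon$. The bound on $\Phi$ gives $\Phi_1\bigl(I_0+O(\eta/\gamma)\bigr)=\epsilon\bigl(\widetilde Z+O(\eta)\bigr)$. By (6.1),

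$$\Phi_2=\gamma^{-1}\Phi_1+O(\eta\gamma^{-2}\epsilon),\qquad \Phi_3=\gamma^{-2}P_2\Phi_1+O(\eta\gamma^{-2}\epsilon).$$

The blocks $(1,1)$, $(2,2)$ and $(3,3)$ of the left side of (6.2) are therefore

$$\Phi_1\Psi_1=\gamma\epsilon\bigl(\widetilde Z+O(\eta)\bigr),\qquad \Phi_2\Psi_2=\gamma\epsilon\bigl(\widetilde Z+O(\eta)\bigr),$$

$$\Phi_3\Psi_3=\gamma\epsilon\bigl(P_2\widetilde Z+O(\eta)\bigr)+\Phi_3\Upsilon .$$

By (6.5), the first two equations show that $\widetilde Z=Z+O(\eta)$, where $Z$ is the diagonal part of $\widetilde Z$. The third then gives

$$P_1+P_2Z=-(\gamma\epsilon)^{-1}\Phi_3\Upsilon+O(\eta).$$

Choose $\eta$ to be the reciprocal of a polynomial in $q$, small enough that the last term has norm below $1/(2N)$. Lemma 6.1(b) then yields a vertex cover of size $r$.

*The gap.* If the graph has no cover of size $r$, we have shown that $\beta(Y)\ge\eta\gamma\epsilon$. If it has one, then (6.4) holds. Put $\epsilon_0=3m\epsilon$, and require in addition that $\gamma\ge(6m/\eta)^{1/(3\delta)}$. Then

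$$\eta\gamma\epsilon\ge2\gamma^{1-3\delta}\epsilon_0\ge\omega^{1/3-\delta}\epsilon_0 .$$

Since $\gamma$ can be taken polynomial in $q$, the data can be written down in polynomial time. □

Unless P = NP, Theorem 5.1 therefore cannot be extended to arbitrary $k$, and the factor of order $\omega^{1/2}$ in (4.5) cannot be reduced to $\omega^{1/3-\delta}$ by any estimate computable in polynomial time. Enlarging $\gamma$ absorbs any fixed polynomial in the dimensions, so Theorem 6.2 also holds when the perturbations are measured in the Frobenius norm.

## 7 Conclusions.

Treating the residuals and Lagrange multipliers as a single subspace makes it possible to minimize over all four perturbations in the LSE problem, for any number of right-hand sides. The resulting eigenvalue formula is exact in a norm adapted to $Y$. For the blockwise measure (1.2) it gives upper and lower bounds whose ratio is below $2.62$ when $\omega\le1$ and of order $\omega^{1/2}$ for large $\omega$. For one right-hand side, maximizing over the scaling parameter brings the ratio below $6.2$ for all data, whereas the bound of Cox and Higham can be too large by a factor proportional to $\kappa(B)$.

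We have not obtained a closed formula for $\beta(Y)$ itself. For fixed $k$ and rational data it can be computed to any accuracy in polynomial time, but the algorithm is symbolic and is not intended for practical use. For general $k$, assuming P ≠ NP, the best exponent of $\omega$ attainable in polynomial time lies between $1/3$ and $1/2$; its value remains open. Finally, our analysis is in exact arithmetic. Formula (4.4) gives the square of the estimate, so its direct evaluation needs extra precision when the backward error is near the unit roundoff.
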